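# Online learning tracks every strictly feasible trajectory of an underactuated vehicle whose actuators dominate the unknown forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Underactuated vehicles often move under forces that are not known in advance. Existing learning-based controllers bound their tracking error by a model error, which leaves open whether learning can achieve what an exact model achieves. We show that it can for a rigid body with bounded thrust and torque, an exactly measured state and a reference known in advance. The unknown dynamics are time-invariant and dominated by the actuators. The unknown torque is Lipschitz, and the unknown force is any $C^{1,1}$ function of position, velocity and attitude. Our first controller tracks the reference asymptotically, from every initial state, whenever some bounded motion with an arbitrarily small input reserve does so. Stall and zero thrust are not excluded. Our second controller is given bounds on smoothness, state and reserve. It exceeds the best known-model error by more than $\varepsilon$ in only $O(\varepsilon^{-4})$ unit time intervals, and in $O(\varepsilon^{-5/2})$ if the force is known not to depend on the attitude. For reversible thrust, both exponents are optimal among deterministic controllers with bounded angular rate. The controllers use an idealized planning step, and no computational efficiency is claimed.

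## I. Introduction

Multirotors, tail-sitters, underwater robots and small satellites accelerate by turning a body-fixed thrust axis. The usual tracking controllers compute a desired force and align the axis with it. This construction breaks down when the desired force vanishes. It also breaks down when the external force depends strongly on the attitude, since the required attitude may then be non-unique or cease to exist. Both difficulties arise even with an exact model. Attitude-dependent forces are handled in [2] under structural conditions on the aerodynamics and with a well-defined thrust direction. Tracking through free fall is achieved in [3] up to a positive tolerance, with unbounded thrust. General obstructions to stabilizing all feasible trajectories by one continuous feedback are given in [4].

For unknown dynamics, Beckers, Colombo, Hirche and Pappas [1] combine backstepping with an online oracle, such as a Gaussian process (GP). They bound the ultimate tracking error in terms of the largest prediction error on a compact set. Their force does not depend on the attitude, their control law is unsaturated and singular at zero thrust, and the number of model updates is assumed to be finite. Later results, such as [5], [6], also give convergence to a ball determined by a residual model error. Exact convergence with noise-free data is obtained in [7] for single-input feedback linearizable systems. For general systems, [8] bounds the number of mistakes by assuming a robust controller for every candidate model, and [9] bounds the regret for stochastic systems that are reset after each episode.

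This article asks whether online learning can replace the model altogether, and at what cost. We assume exact state measurements, a reference known in advance, and time-invariant unknown dynamics that are sufficiently smooth and dominated by the actuators. There are three contributions.

1. Any prescribed asymptotic accuracy that is attained by a bounded motion with some input reserve is also attained by a learning controller, within the same actuator limits. The controller knows neither the reserve nor a smoothness constant (Theorem 1).
2. Given such constants, a learning controller comes within $\varepsilon$ of the best known-model error in all but $O(\varepsilon^{-(d-1)/2})$ unit time intervals. Here $d=6$ for the forces of [1], and $d=9$ for attitude-dependent forces. Finiteness of the number of updates is proved rather than assumed (Theorem 2).
3. For reversible thrust, no deterministic controller with bounded angular rate improves either exponent, whatever its gains (Theorem 3).

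The main tool is Lemma 4. It shows that every bounded motion with an input reserve can be followed with a position error linear in the model error, even where the linearization is uncontrollable.

Several ideas are borrowed. Generating a missing force by correlated oscillations is classical [10], [11]. Selecting consistent or optimistic models follows [8], [9], and searching a countable dense family goes back to [12]. Our counting arguments are related to the eluder dimension [13] and the information gain [14]. The lower bound uses a resisting oracle [15], a device applied to control in [16].

Section II states the problem. Section III develops the oracle and the controllers, and Section IV constructs the worst-case example.

## II. Problem Setting

Consider a rigid body with position $p$, velocity $v$, attitude $R\in SO(3)$ and body angular velocity $\omega$. Write $x=(p,v)$ and $s=(x,R,\omega)\in\mathbb R^{18}$. With the mass normalized to one, the dynamics are

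$$
\dot p=v,\qquad \dot v=Re\,u+f(x,R),\qquad \dot R=R\check\omega,\qquad J\dot\omega=J\omega\times\omega+\tau+f_\omega(s). \tag{1}
$$

Here $\check\omega y=\omega\times y$. The unit vector $e$ and the inertia $J=J^\top>0$ are known. The inputs must satisfy

$$
u_-\le u\le u_+,\qquad |\tau|\le\tau_+, \tag{2}
$$

where $u_-<u_+$ and $u_-$ may have either sign.

Fix known bounds $0<F<u_+$ and $0\le F_\omega<\tau_+$. For $\ell\ge1$, let $\mathcal F_\ell$ be the set of *models* $\mathsf g=(g,g_\omega)$, with $g:\mathbb R^{15}\to\mathbb R^3$ and $g_\omega:\mathbb R^{18}\to\mathbb R^3$, such that

- $|g|\le F$ and $|g_\omega|\le F_\omega$;
- $g$, $Dg$ and $g_\omega$ are $\ell$-Lipschitz.

By the Arzelà–Ascoli theorem, $\mathcal F_\ell$ is a compact metrizable space under locally uniform convergence. We write $\mathcal F_\ell^9=\mathcal F_\ell$, and $\mathcal F_\ell^6$ for the models whose force $g$ does not depend on $R$.

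**Assumption 1.** The unknown pair $\mathsf f=(f,f_\omega)$ belongs to $\mathcal F_\ell$ for some $\ell$.

**Assumption 2.** The state is measured exactly, and the bounded reference $p_d:[0,\infty)\to\mathbb R^3$ is known in advance.

Gravity is part of $f$, so the maximal thrust must exceed the total external force. Nothing is assumed about the invertibility of $(u,R)\mapsto Re\,u+f(x,R)$.

A *controller* is a deterministic causal rule that respects (2) and produces a unique closed-loop solution. In particular, changing $\mathsf f$ away from the path flown up to time $t$ does not change the motion up to $t$.

The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the vehicle, on $F,F_\omega,\ell$ and on other bounds named in a statement. They never depend on $\varepsilon$, the reference or the particular model.

### A. Known-model benchmark

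Let $K_\ell$ be the set of states with $|p|,|v|,|\omega|\le\ell$.

**Definition 1.** A *plan of level $\ell$* with model $\mathsf g\in\mathcal F_\ell$ is a solution $\bar s$ of (1), with $\mathsf g$ in place of $\mathsf f$, that stays in $K_\ell$ and has measurable inputs satisfying

$$
u_-+1/\ell\le\bar u\le u_+-1/\ell,\qquad |\bar\tau|\le\tau_+-1/\ell .
$$

Unless stated otherwise, a plan is defined on $[0,\infty)$ and its initial state is free.

An accuracy $b\ge0$ is *attainable for $\mathsf g$ at level $\ell$* if some such plan has $\limsup_{t\to\infty}|\bar p-p_d|\le b$. The reference is *strictly feasible* if $b=0$ is attainable for $\mathsf f$ at some level. For quantitative statements we use

$$
b_\ell(\mathsf g)=\inf_{\bar s}\ \sup_{t\ge0}|\bar p(t)-p_d(t)|,
$$

where the infimum runs over the plans of level $\ell$ with model $\mathsf g$, and $\inf\emptyset=\infty$. An interval $[k,k+1]$, $k=0,1,\dots$, is a *mistake* if $|p-p_d|>b_\ell(\mathsf f)+\varepsilon$ somewhere in it. The total number of mistakes is denoted by $M_\varepsilon$.

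## III. Learning-based control

The oracle proposes a model that fits the data, together with a plan for that model. A feedback law follows the plan. If the vehicle loses the plan, a model-free maneuver returns it to a fixed compact set. We first bound how often a fitted model can be wrong, and then construct the feedback.

### A. Learning

The function $t\mapsto v(t)-\int_0^tRe\,u$ is measured, and its derivative is $f$ along the motion. The values of $f_\omega$ are obtained in the same way. Hence the data at time $t>0$ are the values of $\mathsf f$ on $s([0,t])$. A model is *consistent* if it reproduces them. Inside time integrals, models are evaluated along the actual motion.

Let $\mathcal G\subset\mathcal F_\ell$ be a class containing $\mathsf f$. A *sequence of $\gamma$-surprises* consists of time intervals $W_1,\dots,W_N$ of length at most one, on which $s\in K_\ell$, and models $\mathsf g_n\in\mathcal G$ such that

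$$
g_n=f\ \text{ along the motion on } W_1,\dots,W_{n-1},\qquad \int_{W_n}|f-g_n|\,dt\ge\gamma .
$$

For each $n$, we choose a component $\varphi_n$ of $f-g_n$ with $\int_{W_n}|\varphi_n|\,dt\ge\gamma/3$.

**Lemma 1.** *If $\mathcal G\subset\mathcal F^d_\ell$ with $d\in\{6,9\}$, every sequence of $\gamma$-surprises has $N\le C\gamma^{-(d-1)/2}$.*

*Proof.* If $d=9$, write $R=\exp\check\xi$ with $\xi\in[-\pi,\pi]^3$. In both cases the $\varphi_n$ become functions on a fixed cube in $\mathbb R^d$, with uniformly bounded and uniformly Lipschitz gradients. We claim that, for $0<\delta\le2F$,

$$
\sum_n\operatorname{meas}\{t\in W_n:\delta<|\varphi_n|\le2\delta\}\le C\delta^{-(d-1)/2}. \tag{3}
$$

Times with $|\varphi_n|\le\gamma/6$ contribute at most $\gamma/6$ to each integral. Multiplying (3) by $2\delta$ and summing over $\delta=2^i\gamma/6$, $i\ge0$, therefore gives $N\gamma/6\le C\gamma^{(3-d)/2}$, which is the lemma.

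To prove (3), cover the cube by a grid of cells of side $h=c\sqrt\delta$. Take $c$ so small that first-order Taylor remainders within a cell are at most $\delta/(2d+2)$. An *event* is a pair of an index $n$ and a cell, such that the motion on $W_n$ visits a point $\zeta$ of the cell with $\delta<|\varphi_n(\zeta)|\le2\delta$. Fix one such point for each event. The *rank* of the event is the least integer $j\ge0$ with $|\nabla\varphi_n(\zeta)|\le2^jh$.

*Step 1: a cell has at most $C(1+j)$ events of rank $j$.* List these events chronologically, with points $\zeta_k$. Put $a_k=(1,(\zeta_k-\zeta_0)/h)\in\mathbb R^{d+1}$, where $\zeta_0$ is the center of the cell. In these coordinates, the affine Taylor polynomial of the $k$th function at $\zeta_k$, divided by $\delta$, has a coefficient vector $\theta_k$ with

$$
|\theta_k|\le C2^j,\qquad|\theta_k^\top a_k|>1,\qquad|\theta_k^\top a_i|\le\frac1{2d+2}\quad(i<k).
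$$

The last bound also holds for the coordinate vectors scaled by a small multiple of $2^{-j}$. Among these scaled vectors and $a_1,\dots,a_{k-1}$, choose a basis with the largest absolute determinant. The displayed bounds force some coefficient of $a_k$ in this basis to exceed $2$ in modulus. By Cramer's rule, adding $a_k$ at least doubles the largest determinant. This determinant starts above $c2^{-j(d+1)}$ and stays below $C$, which proves the claim.

*Step 2: at most $C2^{-j/2}h^{-d}$ cells have an event of rank $j$.* This is trivial for $j=0$. If rank $j\ge1$ occurs, then $2^jh\le C$. Group the cells into blocks of side $H=2^{\lfloor j/2\rfloor}h$. There are at most $CH^{-d}$ blocks.

In one block, take an event of rank $j$ with the largest index $n$, and let $\zeta$ be its point. The point $\zeta'$ of any other event of rank $j$ in the block has $|\varphi_n(\zeta')|\le2\delta$, because $\varphi_n$ vanishes on earlier intervals. Thus

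$$
|\nabla\varphi_n(\zeta)^\top(\zeta'-\zeta)|\le4\delta+CH^2\le C2^jh^2 .
$$

Since $|\nabla\varphi_n(\zeta)|>2^{j-1}h$, all these points lie within $Ch$ of a hyperplane. They occupy at most $C(H/h)^{d-1}$ cells of the block. Summing over the blocks proves the claim.

*Step 3: time spent in a cell.* Let $V$ be the maximum of $h$ and the speed at the center of the cell. During one interval $W_n$, the vehicle spends time at most $Ch/V^2$ in the cell. This is trivial if $V\le Ch$. Otherwise, since accelerations are bounded, any visit is followed by a period of length $cV$ in which the velocity component along a fixed direction is at least $V/4$. At most $Ch/V$ of that period is spent in the cell, and $C/V$ such periods cover all visits.

Since $|v|^{-5/2}$ is locally integrable in $\mathbb R^3$, we have $\sum_{\rm cells}V^{-5/2}\le Ch^{-d}$. By the three steps and Hölder's inequality, the left side of (3) is at most

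$$
Ch\sum_{j\ge0}(1+j)\,(h^{-d})^{4/5}\,(2^{-j/2}h^{-d})^{1/5}\le Ch^{1-d}.\qquad\blacksquare
$$

### B. Gaussian process as oracle

A GP prior can make surprises much rarer. Let $k$ be a squared exponential kernel on $\mathbb R^{15}$. Let $\mathcal F_\ell^{\rm GP}$ consist of the models in $\mathcal F_\ell$ whose force components have norm at most a fixed $\Gamma>0$ in the reproducing kernel Hilbert space of $k$. The next lemma is the standard information-gain argument [14].

**Lemma 2.** *If $\mathcal G=\mathcal F^{\rm GP}_\ell$ and $\gamma\le1/2$, every sequence of $\gamma$-surprises has $N\le C\log^{16}(1/\gamma)$.*

*Proof.* Choose a point $\zeta_n=(x,R)$ visited during $W_n$ with $|\varphi_n(\zeta_n)|\ge\gamma/3$. The function $\varphi_n$ has norm at most $2\Gamma$ and vanishes at the earlier points. So the noise-free posterior variance at $\zeta_n$ is at least $\lambda=(\gamma/(6\Gamma))^2$. The posterior variance with noise variance $\lambda$ is no smaller. Successive Schur complements then give $\det(I+\mathsf K/\lambda)\ge2^N$ for the Gram matrix $\mathsf K$.

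Expand the factor of $k$ that is exponential in $\zeta^\top\zeta'$, and truncate at degree $j$. This splits $k$ into two positive semidefinite kernels. The first has rank at most $r=(j+1)^{15}$, and the second has diagonal at most $C2^{-j}$ on $K_\ell$. Some $j\le C\log(1/\gamma)$ makes this diagonal at most $\lambda/4$. By concavity of $\log\det$,

$$
N\log2\le r\log\Big(1+\frac{CN}{r\lambda}\Big)+\frac N4 .
$$

Hence $N/r\le C\log(1/\gamma)$. ∎

### C. Reaching and following a plan

All attitude commands are executed by the same rate loop. Let $\dot R_c=R_c\check\omega_c$, with $\omega_c$ Lipschitz, start from the measured $(R,\omega)$ at time $t_0$. For $\mu>0$, set

$$
\sigma=J(\omega-\omega_c),\qquad\tau=-\frac{\tau_+\,\sigma}{\max\{|\sigma|,\mu\}}. \tag{4}
$$

Then $\dot\sigma=\tau-\tau_c$, where $\tau_c=J\dot\omega_c-J\omega\times\omega-f_\omega(s)$. As long as $|\tau_c|\le\tau_+$, the norm $|\sigma|$ cannot grow beyond $\mu$, and therefore

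$$
|\omega-\omega_c|\le C\mu,\qquad|R-R_c|\le C\mu\,(t-t_0). \tag{5}
$$

**Lemma 3.** *There is an integer $\ell_0\ge1$ such that for every $\ell\ge\ell_0$ there are $T>0$ and $\ell'\ge\ell$ with the following properties.*

*(a) Recovery. A feedback that does not depend on $\mathsf f$ takes every state of $K_\ell$ into $K_{\ell_0}$ in time at most $T$, without leaving $K_{\ell'}$.*

*(b) Connection. For every $\mathsf g\in\mathcal F_\ell$, any two states of $K_\ell$ are joined in time exactly $T$ by a plan of level $\ell'$ with model $\mathsf g$.*

*Proof.* Put $\kappa_\omega=(\tau_+-F_\omega)/2$, and call an attitude motion *slow* if $|J\dot\omega-J\omega\times\omega|\le\kappa_\omega$. Every $(R,\omega)$ with $|\omega|\le\ell$ can be brought slowly to $(I,0)$ in a fixed time. Indeed, the law $J\dot\omega=J\omega\times\omega-\kappa_\omega J\omega/|J\omega|$ reduces $|J\omega|$ at rate $\kappa_\omega$, and a slow turn finishes the maneuver. Time reversal preserves slowness.

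Throughout, the thrust is a constant $U\in(\max\{F,u_-\},u_+)$. Choose $\kappa>0$ and finitely many unit vectors $r_i$ such that the convex hull of the $Ur_i$ contains the ball of radius $F+3\kappa$. A triangulation gives continuous convex weights $\lambda_i(w)$ on this ball with $\sum_i\lambda_i(w)Ur_i=w$.

Fix a slow tour from $(I,0)$ to $(I,0)$, of duration $T_r$, that stops at an attitude with $Re=r_i$ for each $i$. A *cycle* with command $w$ inserts pauses of length $(H-T_r)\lambda_i(w)$ at these stops, where $H=4UT_r/\kappa$. It lasts $H$, and its mean thrust vector is within $\kappa/2$ of $w$. We allow attitude errors to contribute another $\kappa/2$.

Let $q(t)$ be a curve with $|\ddot q|\le\kappa$ that starts with the position and velocity of the vehicle. Over one cycle, the errors $y_p=p-q$ and $y_v=v-\dot q$ obey

$$
y_v^+=y_v+H(w+d_v),\qquad y_p^+=y_p+Hy_v+d_p,
$$

with $|d_v|\le F+2\kappa$ and $|d_p|\le D:=H^2(U+F+\kappa)/2$. Define

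$$
V=H(F+3\kappa),\quad k=V+D/H,\quad D_1=H(V+k)+D,\quad P=\max\{Hk,\ kD_1/(H\kappa)\}.
$$

Use the command $w=-\nu/H$, where

$$
\nu=y_v+\phi(y_p),\qquad\phi(y)=ky/\max\{|y|,P\}.
$$

If $|\nu|\le V$, then $w$ lies in the required ball and $|y_p^+-y_p|\le D_1$. Since $\phi$ is $(k/P)$-Lipschitz,

$$
|\nu^+|=|Hd_v+\phi(y_p^+)-\phi(y_p)|\le V .
$$

Thus $|\nu|\le V$ after every cycle. Moreover, $|y_p|\ge P$ implies $|y_p^+|\le|y_p|-Hk+HV+D=|y_p|$. Hence $|(y_p,y_v)|\le\ell_0$ after every cycle, for an integer $\ell_0$ that is independent of $q$, $\ell$ and the model.

(a) Command the attitude slowly to $(I,0)$. Then run cycles along the cubic $q$ that ends at rest at the origin. A fixed large number of cycles, depending on $\ell$, ensures $|\ddot q|\le\kappa$. While $|\sigma|\le2\mu$, we have $|\tau_c|\le\kappa_\omega+F_\omega+C\mu\le\tau_+$ for small $\mu$. So (5) holds throughout, and a small $\mu$ gives the attitude accuracy used above. The maneuver ends in $K_{\ell_0}$.

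(b) In the model $\mathsf g$, any slow attitude motion is realized exactly by a torque of norm at most $\tau_+-\kappa_\omega$. Bring the attitude to $(I,0)$ forward in time from the first state, and backward in time from the second. Let $x_0$ and $x_1$ be the resulting translational states.

For $z$ in the closed ball of radius $\ell_0$ around $x_1$, run a fixed large number of cycles along the cubic from $x_0$ to $z$. The endpoint $X(z)$ is continuous in $z$, and $|X(z)-z|\le\ell_0$. By Brouwer's theorem, the map $z\mapsto x_1+z-X(z)$ has a fixed point, and there $X(z)=x_1$. Concatenating the three pieces gives the plan. Its duration is fixed and can be taken larger than that in (a). All bounds depend only on $\ell$. ∎

We now turn to following a plan. Write $R=\bar R\exp\check\xi$ and define the error

$$
z=x-\bar x,\qquad y=(z,\xi,\dot\xi).
$$

We have $\omega=\exp(-\check\xi)\bar\omega+\Xi(\xi)\dot\xi$ with $\Xi$ smooth and $\Xi(0)=I$. So $y$ is a function of the measured state, and $|y|$ is comparable to $|s-\bar s|$ near the plan. We set $E=\|y\|$ for a norm chosen below, and $E=\infty$ if the attitude error is one radian or more.

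**Lemma 4.** *For each $\ell$ there are a norm $\|\cdot\|$ and constants $c,C,C_\Delta,\rho_0>0$ such that the following holds for every plan of level $\ell$ with model $\mathsf g$. Let $0<\rho\le\rho_0$ and $E(t_0)\le\rho$. There is a feedback satisfying (2) on a step $[t_0,t_0+\Delta]$, where $\Delta=C_\Delta\sqrt\rho\le1$, that does not depend on $\mathsf f$ and keeps*

$$
|p-\bar p|\le C\rho,\qquad|s-\bar s|\le C\sqrt\rho\le1. \tag{6}
$$

*If in addition $|f_\omega-g_\omega|\le1/(2\ell)$ along the step, then*

$$
E(t_0+\Delta)\le(1-c\Delta)\rho+C\int_{t_0}^{t_0+\Delta}|f-g|\,dt. \tag{7}
$$

*Proof.* Bound (6) holds for all inputs satisfying (2), because the accelerations are bounded. It remains to obtain (7).

*Step 1: the target dynamics.* Let

$$
A=\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\I\end{bmatrix},\qquad A_0=\begin{bmatrix}0&I\\-I&-2I\end{bmatrix}.
$$

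Let $A_1(t)$ and $A_2(t)$ be the derivatives at zero, with respect to $z$ and $\xi$, of

$$
\bar u\,\bar R\exp(\check\xi)e+g(\bar x+z,\bar R\exp\check\xi).
$$

Their norms are at most a constant $C_1$. For $G=[k^2I,\ 2kI]$ with $k\ge1$, consider all systems $\dot y=My$ of the form

$$
\dot z=(A-BG)z+B(\bar A_1z+\bar A_2\xi),\qquad\ddot\xi=-2\dot\xi-\xi,\qquad|\bar A_1|,|\bar A_2|\le C_1. \tag{8}
$$

Write $z=(z_p,z_v)$, $\zeta=(kz_p,z_v)$ and $\eta=(\xi,\dot\xi)$. Then $\dot\zeta=kA_0\zeta+O(|\zeta|+|\eta|)$ uniformly in $k$, and $\dot\eta=A_0\eta$. Let $P_0A_0+A_0^\top P_0=-I$ and set $\|y\|^2=\zeta^\top P_0\zeta+\eta^\top P_0\eta$. For a fixed large $k$, this is a strict Lyapunov function common to all systems (8). Hence, for some $c\in(0,1)$ and all small $\Delta$,

$$
\|(I+\Delta M)y\|\le(1-2c\Delta)\|y\|. \tag{9}
$$

*Step 2: the inputs.* Let $a\in(0,1)$ be a small amplitude. Until $a$ is fixed at the end, no constant depends on it. Define $\Delta$ by $\rho=a^{3/2}\Delta^2$, and take $\rho_0$ so small that $\Delta\le a$. Split the desired force correction $w=-Gz(t_0)$ as

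$$
w=\bar R(t_0)(w_0e+\nu\times e),\qquad w_0=e^\top\bar R(t_0)^\top w,\qquad\nu=e\times\bar R(t_0)^\top w .
$$

Let $\xi^0$ solve the second equation of (8) from the measured initial values. Apply

$$
u=\bar u+w_0+a\chi,\qquad R_c=\bar R\exp\check\xi_c,\qquad\xi_c=\xi^0+a^{-1}\chi\nu, \tag{10}
$$

using the rate loop (4) with $\mu=a\Delta\rho$.

The waveform $\chi=\chi((t-t_0)/\Delta)$ is taken from a fixed seven-dimensional subspace of $C_c^\infty(0,1)$. We require that the solution of

$$
\dot z^1=(A+BA_1)z^1+\chi B\,(a\bar Re+a^{-1}A_2\nu),\qquad z^1(t_0)=0,
$$

vanish at $t_0+\Delta$. These are six homogeneous linear conditions, so there is a solution with $\int_0^1\chi^2=1$. The oscillation thus has no net first-order effect.

All norms on the subspace are equivalent, so $\chi$ is bounded in $C^2[0,1]$. Consequently,

$$
|u-\bar u|\le Ca,\qquad|\xi_c|\le C\sqrt a\,\Delta^2,\qquad|\dot\xi_c|\le C\sqrt a\,\Delta,\qquad|\ddot\xi_c|\le C\sqrt a. \tag{11}
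$$

For small $a$, the thrust satisfies (2).

*Step 3: the ideal step.* Let $x^c=\bar x+z^c$ start at $x(t_0)$ and solve the translational equations with force $g$, thrust $u$ and attitude $R_c$. Gronwall's inequality and (11) give $|z^c|+|\xi_c|\le Ca\Delta$. As $Dg$ is Lipschitz and $a^2\Delta^2=\sqrt a\,\rho$, Taylor's formula gives

$$
\dot z^c=(A+BA_1)z^c+B\big[A_2\xi_c+(u-\bar u)\bar R(e+\xi_c\times e)\big]+O(\sqrt a\,\rho).
$$

By (10) and (11), $(u-\bar u)\xi_c=\chi^2\nu+O(a\rho)$. Also $\bar R=\bar R(t_0)+O(a)$. Therefore $z^2=z^c-z^1$ satisfies

$$
\dot z^2=(A+BA_1)z^2+B\big[A_2\xi^0+\bar R(t_0)(w_0e+\chi^2\nu\times e)\big]+O(\sqrt a\,\rho).
$$

Thus $z^2$, like $(\xi^0,\dot\xi^0)$, changes by only $O(\Delta\rho)$ during the step. The mean of $\bar R(t_0)(w_0e+\chi^2\nu\times e)$ is $w$. At the end of the step, $z^1$, $\chi$ and $\chi'$ vanish. Integrating, we find that the ideal error $y^c=(z^c,\xi_c,\dot\xi_c)$ obeys

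$$
y^c(t_0+\Delta)=(I+\Delta M)y(t_0)+O(\sqrt a\,\Delta\rho), \tag{12}
$$

where $M$ has the form (8) and $\bar A_i$ is the mean of $A_i$ over the step.

*Step 4: the actual step.* By (11), $|\dot\omega_c-\dot{\bar\omega}|\le C\sqrt a$. Bounded accelerations give $|s-\bar s|\le C\Delta$. Hence, for small $a$,

$$
|\tau_c|\le|\bar\tau|+|f_\omega(s)-g_\omega(s)|+C\sqrt a\le\tau_+ .
$$

So (5) applies, and Gronwall's inequality gives $\|y-y^c\|\le C\mu+C\int|f-g|\,dt$ at the end of the step. Together with (9) and (12), this yields

$$
E(t_0+\Delta)\le(1-2c\Delta+C\sqrt a\,\Delta)\rho+C\int|f-g|\,dt .
$$

Fixing $a$ small enough proves (7). ∎

To *follow a plan with floor $\vartheta$*, where $0<\vartheta\le\rho_0/2$, start on the plan and repeat the step of Lemma 4 with $\rho=\max\{E,\vartheta\}$. *Abort* as soon as a step ends with $E>2\vartheta$.

**Lemma 5.** *Up to an abort, $|p-\bar p|\le C\vartheta$ and $|s-\bar s|\le C\sqrt\vartheta$. If an abort occurs, then either $|f_\omega-g_\omega|>1/(2\ell)$ at some time, or $\int_W|f-g|\,dt\ge c\vartheta$ on some interval $W$ of length at most one.*

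*Proof.* The first claim is (6). Suppose that an abort occurs at $t_k$ and that the torque error never exceeded $1/(2\ell)$. Let $t_j$ be the last earlier step boundary with $E\le\vartheta$. Summing (7) from $t_j$ to $t_k$ gives

$$
\vartheta+c\vartheta(t_k-t_j)<C\int_{t_j}^{t_k}|f-g|\,dt .
$$

Split $[t_j,t_k]$ into at most $1+t_k-t_j$ intervals of length at most one. One of them is as claimed. ∎

### D. Tracking control

The first theorem is global, and its controller needs no bound on the level.

**Theorem 1.** *Let Assumption 2 hold, and fix $p_d$ and $b\ge0$. There is a controller, depending only on $p_d$, $b$, $J$, $e$, $F$, $F_\omega$ and the limits (2), with the following property. For every initial state and every $\mathsf f$ satisfying Assumption 1 for which $b$ is attainable at some level, the state is bounded and*

$$
\limsup_{t\to\infty}|p(t)-p_d(t)|\le b .
$$

*In particular, with $b=0$, every strictly feasible reference is tracked asymptotically.*

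**Remark 1.** Convergence of the models alone would not suffice. Two nearly equal models may require very different attitudes, so that each change of plan could cause an error of order one. The selection rule below makes the models and the handover states converge together.

*Proof.* *Step 1: candidates.* For each integer $\ell\ge\ell_0$, take a countable dense subset of the models in $\mathcal F_\ell$ for which $b$ is attainable at level $\ell$. For each chosen model, fix a plan that attains $b$. This gives countably many *candidates*, each consisting of a level, a model and a plan. By a diagonal argument, there is an infinite set $\mathcal T\subset\mathbb N$ along which every candidate's plan converges to a limit state $\zeta$.

Every nonempty compact metric space is a continuous image of the Cantor set [17, Thm. 4.18]. For each $\ell$, take a Cantor set in $[2\ell,2\ell+1]$ and a continuous map of it onto $\mathcal F_\ell\times K_\ell$. Give each candidate of level $\ell$ a real *code*, namely a preimage of its pair $(\mathsf g,\zeta)$.

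*Step 2: selection.* Set $T_0=1$. At time $T_{n-1}$, let $I_n$ be the set of candidates whose model agrees with all data up to $T_{n-1}$ within $1/n$. Select a member whose code is within $1/n$ of the infimum of the codes in $I_n$. Denote its model, plan and limit state by $\mathsf g_n$, $\bar s_n$ and $\zeta_n$. Choose $T_n\in\mathcal T$, with $T_n\ge T_{n-1}+n$, so large that

$$
|\bar s_i(T_n)-\zeta_i|\le1/n\quad(1\le i\le n),\qquad|\bar p_n-p_d|\le b+1/n\ \text{ on }[T_n,\infty). \tag{13}
$$

The selected candidate is *current* during stage $n$, which is $[T_n,T_{n+1})$.

*Step 3: feedback.* Before $T_1$, use any constant input satisfying (2). Afterwards, let $\ell$ be the current level, and use Lemma 4 at the level $\ell'$ of Lemma 3. At each decision time $t$, compute $E$ relative to the current plan.

- If $E\le\rho_0$, take one step with $\rho=\max\{E,\min\{\rho_0,1/t\}\}$.
- Otherwise, *reset*. Perform a recovery, replace the next $T$ time units of the then current plan by a connection from the actual state, and take one step as above.

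Step lengths are bounded below on bounded time intervals, so the motion is defined for all time.

*Step 4: the selections converge.* The sets $I_n$ decrease. Let $\ell_*\ge\ell_0$ be an integer level at which $b$ is attainable for $\mathsf f$. The past path is compact, so by density every $I_n$ contains a candidate of level $\ell_*$. The infima of the codes are therefore nondecreasing and at most $2\ell_*+1$, and the selected codes converge. Hence the level is eventually a constant $\ell$, and $(\mathsf g_n,\zeta_n)$ converges to some $(\mathsf g_\infty,\zeta_\infty)$.

Once the level is constant, steps stay in $K_{\ell'+1}$ by (6), and later recoveries start there. Thus the state and the recovery times are bounded. By the definition of $I_n$, the model $\mathsf g_\infty$ equals $\mathsf f$ on the whole path. Locally uniform convergence now gives

$$
m_n:=\sup_{t\ge0}|\mathsf g_n(s(t))-\mathsf f(s(t))|\longrightarrow0 .
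$$

*Step 5: the error converges.* With the constants of (7), put $\beta_n=\max\{1/T_n,\,Cm_n/c\}$. For large $n$, we have $\beta_n\le\rho_0$ and $m_n\le1/(2\ell')$. By (7), a step of stage $n$ then ends with $E\le(1-c\Delta)\rho+c\Delta\beta_n\le\rho_0$. So a reset can occur only at the first decision time of the stage, and consecutive steps satisfy

$$
(\rho_{k+1}-\beta_n)_+\le(1-c\Delta_k)(\rho_k-\beta_n)_+ . \tag{14}
$$

The stage lengths tend to infinity. By (14), the parameter $\rho$ of the last step of stage $n$ tends to zero, and so does its length $\Delta$. At the end of that step, (13) gives

$$
|\bar s_{n+1}-\bar s_n|\le|\zeta_{n+1}-\zeta_n|+2/n+C\Delta\longrightarrow0 .
$$

Thus the error $E$ at the first decision time of stage $n+1$ tends to zero, and resets eventually stop. By (14), the largest $\rho$ used in stage $n$ tends to zero. The claim follows from (6) and (13). ∎

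The second theorem bounds the cost of learning. It does not require the reference to be feasible, and the controller is not told the optimal error $b_\ell(\mathsf f)$.

**Theorem 2.** *Let Assumption 2 hold. Fix $\ell$, an initial state and a class $\mathcal G\in\{\mathcal F_\ell^6,\mathcal F_\ell^9,\mathcal F_\ell^{\rm GP}\}$. For every $p_d$ and $\varepsilon\in(0,1/2]$, there is a controller such that for all $\mathsf f\in\mathcal G$,*

$$
M_\varepsilon\le\begin{cases}C\varepsilon^{-5/2},&\mathcal G=\mathcal F^6_\ell,\\ C\varepsilon^{-4},&\mathcal G=\mathcal F^9_\ell,\\ C\log^{16}(1/\varepsilon),&\mathcal G=\mathcal F^{\rm GP}_\ell.\end{cases}
$$

*The number of model updates obeys the same bound. The state stays in a compact set that does not depend on $\varepsilon$, $p_d$ or $\mathsf f$.*

*Proof.* Take $T$ and $\ell'$ from Lemma 3 at level $\max\{\ell,\ell_0\}$. The controller repeats the following episode.

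1. Recover to $K_{\ell_0}$.
2. Choose a consistent $\mathsf g_n\in\mathcal G$ and a plan of level $\ell$ whose error $\sup_t|\bar p-p_d|$ is within $\varepsilon/2$ of the infimum over all such choices.
3. Replace the next $T$ time units of the plan by a connection from the actual state.
4. Follow the resulting plan of level $\ell'$ with floor $\vartheta=c\varepsilon$ until an abort.

If item 2 offers no choice, then $b_\ell(\mathsf f)=\infty$. In that case there are no mistakes, and the controller repeats recoveries forever. The state bound follows from Lemma 3 and (6).

The true model is always consistent, so the chosen plan has error at most $b_\ell(\mathsf f)+\varepsilon/2$. For small $c$, Lemma 5 gives $|p-\bar p|\le\varepsilon/2$. Hence every mistake meets a recovery or a connection, and each episode causes at most $C$ mistakes.

It remains to count aborts, using the alternatives of Lemma 5. An abort of the first kind gives a point of $K_{\ell'+1}$ where $|f_\omega-g_{\omega,n}|>1/(2\ell')$. This difference is $2\ell$-Lipschitz and vanishes at the points of earlier episodes. These points are therefore $1/(4\ell\ell')$-separated, and there are at most $C$ of them. The aborts of the second kind give a sequence of $c\varepsilon$-surprises at level $\ell'+1$. Lemmas 1 and 2 bound their number. ∎

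**Remark 2.** Both controllers select plans over an infinite horizon from an infinite family of models. The theorems determine what causal control can achieve, and they do not provide an efficient planner. The gains in (4) and (10) also grow as the error shrinks, so the proofs rely on exact state measurements.

## IV. Worst-case example

A fully actuated vehicle with enough force can reject $f$ by sliding-mode feedback, without any model. An underactuated vehicle may have to turn before the force arrives. The next theorem shows that this makes the polynomial cost in Theorem 2 unavoidable.

**Theorem 3.** *Let $u_-<0$ and $d\in\{6,9\}$. For every sufficiently large $\ell$ and every $\Omega\ge1$, there are $c,\varepsilon_0>0$ such that for each $0<\varepsilon\le\varepsilon_0$ there is a smooth periodic reference with the following property. If a controller, started from a fixed state, keeps $|\omega|\le\Omega$ for all $\mathsf f\in\mathcal F_\ell^d$, then*

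$$
M_\varepsilon\ge c\,\varepsilon^{-(d-1)/2}
$$

*for some $\mathsf f\in\mathcal F^d_\ell$ with $f_\omega=0$. This $\mathsf f$ has $b_\ell(\mathsf f)=0$ if $d=6$, and $b_\ell(\mathsf f)\le\varepsilon$ if $d=9$.*

The controller of Theorem 2 has such a rate bound, independent of $\varepsilon$. Hence the exponents $5/2$ and $4$ are sharp.

*Proof.* *Step 1: lateral forces cause errors.* Fix a unit vector $e_\perp\perp e$. Suppose that $\ddot p_d=0$ on $[t_0,t_0+1]$. There we have $(Re_\perp)^\top(\ddot p-\ddot p_d)=(Re_\perp)^\top f$, and $Re_\perp$ has bounded first and second derivatives. For any smooth $\phi$ supported in $[0,1]$, two integrations by parts give

$$
\Big|\int\phi(t-t_0)\,(Re_\perp)^\top f\,dt\Big|\le C_{\phi,\Omega}\sup_{[t_0,t_0+1]}|p-p_d| . \tag{15}
$$

From now on, fix a smooth $\phi\le1$ that is positive on $(0,1)$ and zero elsewhere.

*Step 2: the reference.* For $\alpha=(\alpha_p,\alpha_v)\in\mathbb R^2\times\mathbb R^3$, write

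$$
x=\big((0,\alpha_p)+\theta\alpha_v,\ \alpha_v\big).
$$

With $\alpha^\circ=(0,(1,0,0))$, the variables $(\theta,\alpha)$ are smooth coordinates near the set

$$
Z=\{-1\le\theta\le2,\ |\alpha-\alpha^\circ|\le1/4\}.
$$

A coasting vehicle has $\dot\theta=1$ and $\dot\alpha=0$. Put $h=\Lambda\sqrt\varepsilon$ and $\delta=c_0h^2$. The constant $c_0$ is so small that all fields below lie in $\mathcal F_1^d$ for small $\varepsilon$, and $\Lambda$ will be large. Choose $N\asymp h^{-5}$ points $\alpha_n$ that are $3h$-separated and lie within $1/16$ of $\alpha^\circ$. We call them *lines*.

The reference passes through the lines cyclically. In each pass it starts at rest, accelerates along the line, coasts over a long fixed range of $\theta$ around zero, and brakes to rest. It then moves straight to the next starting point at speed at most $1/2$. It pauses at every stop. All passes have the same integer duration, independent of $\varepsilon$, and $\theta=0$ occurs at integer times.

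Make the burns weak, and make the pauses and coasting phases long enough for arbitrary turns. Then, for the zero model, the reference is followed exactly by a *nominal plan* of a fixed level, even with the limits (2) halved. In each pass, this plan can hold any prescribed attitude while $-2\le\theta\le3$.

Outside the coasting phases, $x_d=(p_d,\dot p_d)$ stays a fixed distance from $Z$. Hence there is $c_1\in(0,1/2]$ with the following property. If $x\in Z$ and $|x-x_d(t)|\le c_1h$, then the reference is coasting on some line $n$, with coordinate $\theta_d(t)$, and

$$
|\theta-\theta_d(t)|\le h,\qquad|\alpha-\alpha_n|\le h/2. \tag{16}
$$

The fields below will have $b_\ell(\mathsf f)\le\varepsilon$. On a unit interval that is not a mistake, we then have $|p-p_d|\le2\varepsilon$. Since accelerations are bounded, interpolation gives $|x-x_d|\le C\sqrt\varepsilon\le c_1h$ there, for large $\Lambda$.

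*Step 3: cells.* Let $\psi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}\psi(\cdot-i)=1$. Let $\beta$ denote smooth cutoffs with values in $[0,1]$ that equal one on the ball of radius $1/2$ and vanish outside the unit ball. For $0\le i\le\lceil1/h\rceil$, put

$$
\beta_{ni}=\psi(\theta/h-i)\,\beta\big((\alpha-\alpha_n)/h\big).
$$

For $d=9$, also choose $\asymp h^{-3}$ attitudes $R_j$ that are $3h$-separated, and use $\beta_{nji}=\beta_{ni}\,\beta((R-R_j)/h)$ instead.

The supports of these functions are called *cells*. A ball of radius $h$ meets at most $C$ cells. On a unit time interval in which a cell is touched, the state moves at bounded speed. So the vehicle touches at most $C/h$ cells per unit interval. We build $f$ by changing it only on untouched cells, which does not alter the past motion.

*Step 4: the case $d=6$.* Start with $f=0$. Let $t_n$ be the time at which the reference first reaches $\theta=0$ on line $n$. At that time, set $r_n=R(t_n)e_\perp$, and add $\delta\beta_{ni}r_n$ to $f$ for every untouched cell of line $n$.

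Along the reference, the final force is parallel to $r_n$ on line $n$ and zero elsewhere. A nominal plan that holds $\bar Re=r_n$ cancels it with a thrust of size at most $\delta$. Thus $b_\ell(\mathsf f)=0$.

Call line $n$ *spoiled* if more than $1/(20\Omega h)$ of its cells are touched by time $t_n$. By (16), cells of line $n$ with $i>2$ can be touched by then only during mistakes. So at most $CM_\varepsilon$ lines are spoiled.

Suppose that line $n$ is not spoiled and that $[t_n,t_n+1]$ is not a mistake. By (16), the force on $[t_n,t_n+1/\Omega]$ is a nonnegative multiple of $r_n$. Each touched cell affects a time span of at most $4h$, so the force equals $\delta r_n$ on at least four fifths of this interval. Moreover, $(Re_\perp)^\top r_n\ge\cos1$ there. Applying (15) with $\phi(\Omega\,\cdot)$ gives $c\delta\le C\varepsilon$. This is false for large $\Lambda$, because $\delta=c_0\Lambda^2\varepsilon$.

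Every unspoiled line thus gives a mistake. Hence $N\le CM_\varepsilon$, and $M_\varepsilon\ge c\varepsilon^{-5/2}$.

*Step 5: the case $d=9$.* Start with the body-fixed lateral force

$$
f_0=\delta\,\phi(\theta)\,\beta\big(4(\alpha-\alpha^\circ)\big)\,Re_\perp,
$$

cut off away from $SO(3)$. For small constants $\lambda$ and $c_2$, let $T_*=\lfloor c_2\lambda h^{-8}\rfloor$. Initially all lines are *open*. At each integer time before $T_*$, *close* every open line of which at least a fraction $\lambda$ of the cells has been touched. At time $T_*$, close all remaining lines.

When line $n$ is closed, its touched fraction is at most $\lambda+Ch^3\le2\lambda$. Hence there is an index $j(n)$ for which at most $C\lambda/h$ of the cells $(n,j(n),i)$ are touched. For each untouched one, subtract $f_0\beta_{nj(n)i}$ from $f$. This creates an attitude at which the line is almost free of force.

To bound $b_\ell(\mathsf f)$, take the nominal plan that holds $R_{j(n)}$ on line $n$. Follow it in the field $f$ with floor $\vartheta=C_2\lambda\delta$, using the halved limits. This is allowed because Lemmas 4 and 5 do not use $F<u_+$ or $F_\omega<\tau_+$.

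Up to an abort, $|s-\bar s|\le C\sqrt\vartheta\le c_1h$ for small $\lambda$. By (16), the force then vanishes except when $\theta_d$ is within $2h$ of some $ih$ whose cell $(n,j(n),i)$ was touched before closing. Its norm therefore has integral at most $C\lambda\delta$ over any unit interval. For large $C_2$, Lemma 5 excludes an abort. The resulting motion is a plan of level $\ell$ with model $\mathsf f$, so

$$
b_\ell(\mathsf f)\le C\vartheta=CC_2c_0\lambda\Lambda^2\varepsilon\le\varepsilon,
$$

where $\lambda$ is chosen after $C_2$ and $\Lambda$.

Now return to the given controller. It touches at most $CT_*/h$ cells by time $T_*$, and closing a line early takes at least $c\lambda h^{-4}$ touched cells. For small $c_2$, at least $N/2$ lines therefore stay open until $T_*$.

Consider a pass over such a line before $T_*$, and suppose that the interval with $0\le\theta_d\le1$ is not a mistake. By (16), the force there is $\delta\phi(\theta)Re_\perp$, with $|\theta-\theta_d|\le h$. Then (15) again gives the contradiction $c\delta\le C\varepsilon$.

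So at least half of the passes in each full period before $T_*$ contain a mistake. The period is of order $h^{-5}$, which is much smaller than $T_*$. Hence $M_\varepsilon\ge cT_*\ge c\varepsilon^{-4}$. ∎

**Remark 3.** Theorem 1 fails for forces that vary freely in time. Let $u_-<0$, $p_d=0$ and $t_n=nT$. Given a controller, apply the force $\delta\phi(t-t_n)R(t_n)e_\perp$ on $[t_n,t_{n+1}]$. Every derivative of this signal is of order $\delta$. For small $\delta$ and large $T$, a vehicle that knows the signal can turn in advance and stay exactly at the origin with an input reserve. By (15), however, the given controller has either unbounded $\omega$ or $\limsup_{t\to\infty}|p|>0$. Theorem 1 therefore cannot be obtained from any disturbance observer whose guarantee uses only bounds on the force signal and its derivatives.

## Conclusion

For smooth, time-invariant unknown dynamics that the actuators dominate, exact state measurements and a known reference suffice to replace the model of an underactuated vehicle. Every strictly feasible reference is tracked asymptotically within the actuator limits, including through stall and zero thrust. Coming within $\varepsilon$ of the best known-model error costs on the order of $\varepsilon^{-4}$ mistakes, or $\varepsilon^{-5/2}$ for attitude-independent forces. With reversible thrust, these rates are optimal for deterministic controllers with bounded angular rate. Noisy states, finite preview, forces that depend on the angular velocity, randomized controllers and efficient planning are not covered.
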